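\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\sf T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sinc}{sinc}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
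\newtheorem{Remark}{Remark}

\begin{document}

\title{The Communication Complexity of Federated Domain Alignment: A Square-Root Law for the Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many federated domain adaptation methods train a feature extractor at a source client so that its output is close, in maximum mean discrepancy (MMD), to data held by a target client. To select one of $2^D$ extractors to accuracy $\eps$, the target can send $O(D/\eps^2)$ averaged random features. It can also send $O(1/\eps^2)$ of its $p$-dimensional samples.

We show that both strategies can be improved, and we determine the optimal cost. For the Gaussian kernel on unit-norm features, with $p$ at least a fixed power of $1/\eps$, the number of bits needed is
\[
\Theta\big(\min\{D/\eps^2,\ \sqrt{pD}/\eps,\ p/\eps^2\}\big).
\]
A single message computed in polynomial time attains this bound, and no interactive protocol beats it. In particular, estimating the MMD between two remote datasets of size $n\ge p$ to the accuracy $n^{-1/2}$ of their sampling error takes $\Theta(\sqrt{np})$ bits when $n$ is polynomial in $p$. This is the square root of the size of the data.

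For an arbitrary bounded kernel, we characterize the cost by the Kolmogorov widths of the feature map, up to logarithms of $1/\eps$ and of the covering number of the domain.
\end{abstract}

\begin{IEEEkeywords}
Communication complexity, federated domain adaptation, maximum mean discrepancy, random features, Kolmogorov width
\end{IEEEkeywords}

\section{Introduction}

A model trained on one client's data often performs poorly on another's, because their distributions differ. Domain adaptation addresses this by learning features whose source and target distributions are close. The maximum mean discrepancy (MMD)~\cite{gretton} is a standard way to measure this closeness~\cite{pan,long}. In federated domain adaptation (FDA) the two datasets are held by different clients, so the MMD cannot even be evaluated without communication.

Feng et al.~\cite{feng} proposed an economical solution, FedRF-TCA, in which a client summarizes its data by the average of $N$ random Fourier features. The length of this message does not depend on the sample size $n$. It does depend on the desired accuracy, because the MMD is recovered with an error of order $N^{-1/2}$. A centralized learner has sampling error of order $n^{-1/2}$~\cite{tolstikhin}, and to match it $N$ must again be of order $n$.

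This leaves open the question behind that work. \emph{How many bits does it take to align two remote datasets to a given accuracy, and must this number grow with $n$ if centralized accuracy is to be kept?}

\subsection{Our Approach and Contribution}

We treat alignment as a two-party communication problem. The target client holds a distribution on $\RR^p$. The source client holds $2^D$ distributions, one for each value of a $D$-bit parameter of its feature extractor. It must find one whose MMD to the target is within $\eps$ of the smallest. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A shorter message.} The target sends a few coarsely quantized samples, which we call anchors. It then sends sign measurements of the part of its mean embedding that the anchors miss. For the Gaussian kernel on the unit ball in high dimension, this replaces $\min\{D,p\}/\eps^2$ by $\sqrt{pD}/\eps$ whenever the latter is smaller (Theorem~\ref{theo:protocol}). For $D\asymp p$, the cost falls from $p/\eps^2$ to $p/\eps$.
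\item \textbf{A matching lower bound.} This cost is optimal up to a constant factor, for every $D$ and for any number of rounds (Theorem~\ref{theo:gauss}, our main result). Keeping centralized accuracy costs $\Theta(\min\{nD,\sqrt{npD},np\})$ bits when $n$ is polynomial in $p$ (Corollary~\ref{coro:n}).
\item \textbf{A characterization for all kernels.} For every bounded kernel, a fixed point of the Kolmogorov widths of the feature map determines the cost, up to logarithms of $1/\eps$ and of a covering number (Theorem~\ref{theo:general}). This gives the exact exponents for Mat\'ern kernels in fixed dimension (Corollary~\ref{coro:sobolev}).
\end{enumerate}

\subsection{Notations and Organization of the Paper}

We write $\|\cdot\|$ for Euclidean and Hilbert norms, $[m]=\{1,\dots,m\}$, $\delta_\x$ for a point mass, and $\imath$ for the imaginary unit. The logarithm $\log$ is to base two. We identify $\mathbb C^N$ with $\RR^{2N}$, and assume $0<\eps\le1/2$ throughout.

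Section~\ref{sec:previous} reviews earlier work and defines the problem. Section~\ref{sec:protocol} presents the protocol and its guarantee. Section~\ref{sec:optimal} states the optimality results, which are proved in the appendices.

\section{Previous Efforts and Preliminaries}\label{sec:previous}

\subsection{Review of Previous Efforts}

\subsubsection{Federated adaptation and random features}
Early FDA methods exchange features of individual samples~\cite{peng}. FedRF-TCA~\cite{feng} exchanges averages of random Fourier features~\cite{rahimi}, and such averages are also used in personalized federated learning~\cite{fermanian}. The GaussianSketch~\cite{gaussiansketch} estimates the MMD with almost relative error $\eps$, again with about $1/\eps^2$ coordinates. The federated kernel test of~\cite{concha} concerns a different setting, in which each client holds both of the samples being compared.

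\subsubsection{Coresets}
A random sample of size $O(1/\eps^2)$ approximates a mean embedding to within $\eps$, by Maurey's argument~\cite{pisier}. Discrepancy methods give coresets of about $\sqrt p/\eps$ points~\cite{phillips,karnin}. Their error is measured in the supremum norm of the kernel density estimate, which only bounds the MMD by $O(\sqrt\eps)$. Kernel thinning~\cite{dwivedi} improves on sampling in MMD, with factors that grow exponentially in $p$. In high dimension we know of no earlier bound for our problem better than $O(\min\{D,p\}/\eps^2)$.

\subsubsection{Communication complexity}
The closest work is that of Gopalan et al.~\cite{gopalan}, on estimating $\EE f(\x,\y)$ when the laws of $\x$ and $\y$ are held by different parties. Their debiasing protocol exchanges samples and corrects the resulting estimate, at a cost linear in the inverse error. Applied as a black box to the squared MMD, it needs error $\eps^2$, so its cost is still quadratic in $1/\eps$. Their spectral lower bound embeds the Gap-Hamming problem~\cite{chakrabarti} by diagonalization, and our lower bound for general kernels is in the same spirit. A construction of that kind stores one bit per support point and does not yield the factor $\sqrt p$. Two-party testing of discrete distributions is studied in~\cite{andoni}.

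We use several known tools. They are sign measurements for estimating angles~\cite{charikar}, subtractive dithering~\cite{gray}, and randomized rounding for inner products~\cite{alon}. Encoding a residual by signs is familiar in vector search~\cite{gao}. Our lower bounds rest on the interactive data processing inequality of Hadar et al.~\cite{hadar}, which builds on~\cite{liu}.

\subsection{Maximum Mean Discrepancy and Federated Alignment}

Let $\kappa(\x,\y)=\langle\phi(\x),\phi(\y)\rangle$ be a kernel on a set $\mathcal X$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. The mean embedding of a distribution $P$ is $\mu_P=\EE_{\x\sim P}\phi(\x)$, and $\MMD(P,Q)=\|\mu_P-\mu_Q\|$.

\begin{Definition}[Federated alignment]\label{def:align}
Let $D\ge1$ be an integer. The target holds a distribution $Q$ on $\mathcal X$. The source holds distributions $P_\theta$ on $\mathcal X$, for $\theta\in[2^D]$. They share a random seed and may exchange bits in any number of rounds. For every input, with probability at least $9/10$, the source must output $\hat\theta$ such that
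\[
\MMD(P_{\hat\theta},Q)\le\min_\theta\MMD(P_\theta,Q)+\eps .
\]
We denote by $\CC(\eps,D)$ the least worst-case number of bits exchanged by such a protocol.
\end{Definition}

In FDA, $P_\theta$ is the law of the source features under the extractor with parameter $\theta$, and $Q$ is the law of the target features under a fixed extractor. Every list $(P_\theta)$ arises in this way: let a raw sample be a tuple, and let $\theta$ select one of its entries.

\begin{Remark}[Estimating a single MMD]\label{rem:estimate}\normalfont
Suppose that the source holds one distribution $P$ and must estimate $\MMD(P,Q)$ to within $\eps$, with probability $9/10$. Running such a protocol three times for each of two candidates, and comparing medians, solves the alignment problem with $D=1$ and accuracy $2\eps$. Conversely, all our protocols estimate every $\MMD(P_\theta,Q)$. Our bounds with $D=1$ therefore also apply to estimation.
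\end{Remark}

\section{An Anchored Random Features Approach to Alignment}\label{sec:protocol}

A random projection estimates distances to a vector with an error proportional to the norm of that vector. The mean embedding has norm up to one, but $m$ samples explain it up to a residual of norm $O(m^{-1/2})$. Sending these samples costs about $mp$ bits, after which sketching the residual costs about $D/(m\eps^2)$ bits. The two costs balance at $\sqrt{pD}/\eps$.

\subsection{The Protocol}

Let $\kappa(\x,\y)=\EE\cos(\bom^\T(\x-\y))$ be a shift-invariant kernel, and let $\mathcal X$ lie in the ball of radius $R$ of $\RR^p$. Choose $W>0$ with $\PP(\|\bom\|>W)\le\eps^2/256$, and put $\tau=1/W$. Draw independent copies $\bom_1,\dots,\bom_N$ of $\bom$, where $N=\lceil256\eps^{-2}\ln(60\cdot2^D)\rceil$. Define $\Phi,\Psi\colon\RR^p\to\mathbb C^N$ by
\[
\Phi_j(\x)=\frac{e^{\imath\bom_j^\T\x}}{\sqrt N},\qquad
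\Psi_j(\x)=\frac{\Phi_j(\x)}{\prod_{u=1}^p\sinc(\tau\omega_{ju}/2)}
\]
if $\|\bom_j\|\le W$, and by $\Phi_j=\Psi_j=0$ otherwise. Here $\sinc u=(\sin u)/u$.

Apart from the cutoff $W$, the vector $\vv=\EE_Q\Phi(\x)$ is the feature message of FedRF-TCA. Algorithm~\ref{alg:anchor} compresses it. The algorithm has a parameter $m\ge0$. We set $\delta=6/\sqrt m$ if $m\ge1$, and $\delta=1$ if $m=0$.

\begin{algorithm}[htb]
\caption{Anchored random features}\label{alg:anchor}
\begin{algorithmic}[1]
\STATE {\bfseries Shared:} the frequencies $\bom_j$, and independent dithers $\mathbf u_1,\dots,\mathbf u_m$ uniform on $[-\tau/2,\tau/2]^p$.
\STATE The target draws $\x_1,\dots,\x_m\sim Q$. For each $i$ it sends the point $\mathbf n_i\in\tau\mathbb Z^p$ nearest to $\x_i+\mathbf u_i$.
\STATE Both clients compute $\vv'=\frac1m\sum_i\Psi(\mathbf n_i-\mathbf u_i)$, with $\vv'=0$ if $m=0$.
\STATE The target sends the message of Lemma~\ref{lem:sign} for $\rr=\vv-\vv'$, with norm bound $\delta$ and accuracy $\eta=\eps/2$.
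\STATE For any $\theta$, the source computes $\w_\theta=\EE_{P_\theta}\Phi(\x)-\vv'$.
\STATE {\bfseries return} the estimate of $\|\w_\theta-\rr\|$ given by Lemma~\ref{lem:sign}.
\end{algorithmic}
\end{algorithm}

\begin{Lemma}[Sign sketch of a residual]\label{lem:sign}
Let the target hold a vector $\rr$ in a separable Hilbert space with $\|\rr\|\le\delta$, and let the source hold $2^D$ arbitrary vectors $\w_\theta$. One message of $O(D\delta^2/\eta^2)$ bits lets the source estimate all the distances $\|\w_\theta-\rr\|$ to within $\eta$, with probability at least $29/30$. If $\delta\le\eta$, no message is needed.
\end{Lemma}

\begin{proof}
If $\delta\le\eta$, output $\|\w_\theta\|$. Otherwise, the target sends $\min\{\|\rr\|,\delta\}$ rounded down to a multiple $\varrho$ of $\eta/2$. It also sends $\sign\langle\mathbf g_j,\rr\rangle$ for $J=\lceil2\pi^2(\delta/\eta)^2\ln(60\cdot2^D)\rceil$ shared standard Gaussian vectors $\mathbf g_j$. In infinite dimension these are isonormal processes.

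Let $\alpha$ be the angle between $\w_\theta$ and $\rr$. The signs of $\langle\mathbf g_j,\w_\theta\rangle$ and $\langle\mathbf g_j,\rr\rangle$ differ with probability $\alpha/\pi$. Let $\hat\alpha$ be $\pi$ times the observed fraction of disagreements. By Hoeffding's inequality and a union bound, $|\hat\alpha-\alpha|\le\eta/(2\delta)$ for all $\theta$, with probability at least $29/30$.

The true distance is $\big|\|\w_\theta\|-\|\rr\|e^{\imath\alpha}\big|$, and the source outputs $\big|\|\w_\theta\|-\varrho e^{\imath\hat\alpha}\big|$. These differ by at most $\eta/2+\delta|\hat\alpha-\alpha|\le\eta$. If either vector is zero, the angle plays no role.
\end{proof}

\subsection{Performance Guarantee}

\begin{Theorem}[Performance guarantee]\label{theo:protocol}
Let $h=p\log(2+RW/\sqrt p)$. For a suitable $m$, Algorithm~\ref{alg:anchor} sends one message of
\[
O\Big(\min\Big\{\frac D{\eps^2},\ \frac{\sqrt{hD}}{\eps},\ \frac h{\eps^2}\Big\}\Big)
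\]
bits. With probability at least $9/10$, it estimates $\MMD(P_\theta,Q)$ to within $\eps$ for all $\theta$ simultaneously. For empirical measures on $n$ points, encoding and each evaluation take a number of real operations polynomial in $n$, $p$, $D$ and $1/\eps$.
\end{Theorem}

\begin{proof}
Fix $\theta$ and put $\mathbf f_\theta=\EE_{P_\theta}\Phi-\EE_Q\Phi=\w_\theta-\rr$. Then $\|\mathbf f_\theta\|^2$ is an average of $N$ independent variables in $[0,4]$. Without the cutoff, their mean would be $\MMD(P_\theta,Q)^2$. The cutoff lowers it by at most $\eps^2/64$, so it lowers its square root by at most $\eps/8$.

An average of $N$ i.i.d.\ variables in $[0,1]$ with mean $b$ deviates beyond $a$ with probability at most $\exp(-N(\sqrt a-\sqrt b)^2)$. This is the Chernoff bound, since the binary relative entropy is at least $(\sqrt a-\sqrt b)^2$. We apply it to $\|\mathbf f_\theta\|^2/4$ with $|\sqrt a-\sqrt b|=\eps/16$. With probability at least $29/30$,
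\[
\big|\|\mathbf f_\theta\|-\MMD(P_\theta,Q)\big|\le\eps/4\quad\text{for all }\theta .
\]

Now condition on the frequencies. The vector $\mathbf n_i-\mathbf u_i-\x_i$ is uniform on $[-\tau/2,\tau/2]^p$ and independent of $\x_i$. Hence $\EE\Psi(\mathbf n_i-\mathbf u_i)=\vv$. For $\|\bom_j\|\le W$,
\[
\prod_u\sinc(\tau\omega_{ju}/2)\ge1-\tau^2\|\bom_j\|^2/24\ge23/24 .
\]
So $\EE\|\rr\|^2\le(24/23)^2/m$ for $m\ge1$, and $\|\rr\|\le\delta$ with probability at least $29/30$. For $m=0$ this bound always holds. Lemma~\ref{lem:sign} now gives the stated accuracy and probability.

The integer vector $\mathbf n_i/\tau$ has norm at most $RW+\sqrt p$, so it takes $O(h)$ bits by Lemma~\ref{lem:code} in Appendix~\ref{app:lemmas}. There are three choices of $m$.
\begin{itemize}
\item If $D/h<\eps^2$, take $m=0$. The cost is $O(D/\eps^2)$.
\item If $\eps^2\le D/h\le\eps^{-2}$, take $m=\lceil\sqrt{D/h}/\eps\rceil$. The cost is $O(mh+D/(m\eps^2))=O(\sqrt{hD}/\eps)$.
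\item If $D/h>\eps^{-2}$, take $m=\lceil144/\eps^2\rceil$. Then $\delta\le\eps/2$, no signs are sent, and the cost is $O(h/\eps^2)$.
\end{itemize}
All vectors and matrices involved have polynomial size, which gives the running time.
\end{proof}

Running the protocol at accuracy $\eps/2$ and minimizing the estimates solves the alignment problem.

\begin{Remark}[Training and multiple sources]\normalfont
The guarantee is uniform in $\theta$. The source may therefore search the list adaptively, and may add a classification loss to the objective, without further communication. One broadcast serves $K$ sources if $D$ is replaced by $D+\lceil\log K\rceil$. Since nothing is sent back, the dropout of one source does not affect the others.
\end{Remark}

\section{Optimal Communication for Federated Alignment}\label{sec:optimal}

\subsection{The Gaussian Kernel in High Dimension}

We consider the Gaussian kernel on unit-norm features, the normalization used for RF-TCA in~\cite{feng}.

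\begin{Theorem}[Square-root law]\label{theo:gauss}
Fix $\sigma>0$ and $\gamma\in(0,1]$. Let $\kappa(\x,\y)=\exp(-\|\x-\y\|^2/(2\sigma^2))$, and let $\mathcal X$ be the unit sphere or the unit ball of $\RR^p$. For all $\eps\le\eps_0$, $p\ge\eps^{-\gamma}$ and $D\ge1$,
\begin{equation}\label{eq:law}
\CC(\eps,D)=\Theta\Big(\min\Big\{\frac D{\eps^2},\ \frac{\sqrt{pD}}{\eps},\ \frac p{\eps^2}\Big\}\Big).
\end{equation}
Here $\eps_0>0$ and the implied constants depend only on $\sigma$ and $\gamma$. In particular, estimating one MMD to within $\eps$ takes $\Theta(\min\{\eps^{-2},\sqrt p/\eps\})$ bits.
\end{Theorem}

The upper bound follows from Theorem~\ref{theo:protocol}. By Gaussian concentration we may take $W=(\sqrt p+\sqrt{2\ln(256/\eps^2)})/\sigma$, and then $h=O(p)$.

The lower bound is proved in Appendix~\ref{app:gauss}. The hard instance has $m\asymp\sqrt{D/p}/\eps$ points, each carrying $\Theta(p)$ random bits. One candidate is weakly correlated with these bits, and finding it requires $\Omega(mp)$ bits of communication.

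The difficulty is that on the unit sphere every pair of points interacts. The low-degree part of the kernel then fluctuates more than the planted signal. We show that this part can be disclosed with a small fraction of $mp$ bits. The source cancels it by adding a penalty to each candidate, in a direction orthogonal to the data. The remaining high-degree part has small enough fluctuations for the signal to be visible.

\begin{Corollary}[Cost of centralized accuracy]\label{coro:n}
Let $\kappa$, $\mathcal X$ and $\gamma$ be as in Theorem~\ref{theo:gauss}. Suppose that all inputs are empirical measures on $n$ points, where $n$ is sufficiently large and $n\le p^{1/\gamma}$. Alignment to accuracy $n^{-1/2}$ takes $\Theta(\min\{nD,\sqrt{npD},np\})$ bits.
\end{Corollary}

\begin{proof}
The upper bound is immediate. An i.i.d.\ sample of size $n$ has expected squared MMD at most $1/n$ from its law. So every distribution is within $n^{-1/2}$ of some empirical measure on $n$ points. Replacing all inputs by such measures changes each MMD by at most $2n^{-1/2}$. A protocol for empirical measures therefore solves the general problem with $\eps=5n^{-1/2}$, and Theorem~\ref{theo:gauss} applies.
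\end{proof}

\subsection{Arbitrary Kernels}

For a general kernel, define the Kolmogorov widths
\[
d_k=\inf_E\ \sup_{\x\in\mathcal X}\dist(\phi(\x),E),
\]
where $E$ ranges over affine subspaces of dimension at most $k$. Define the critical dimension
\begin{equation}\label{eq:kstar}
k_*=\min\{k\ge1: d_k\le\Delta_k\},\qquad\Delta_k=\frac{\eps k}{\sqrt{\min\{k,D\}}}.
\end{equation}
Since $d_k\le1$, we have $k_*\le\lceil\eps^{-2}\rceil$.

\begin{Theorem}[Characterization by widths]\label{theo:general}
There is a universal constant $C$ such that the following holds for every kernel as in Section~\ref{sec:previous}.
\begin{enumerate}
\item[(i)] Suppose that $\phi(\mathcal X)$ is covered by $2^H$ balls of radius $\eps/8$ centered in $\phi(\mathcal X)$, for an integer $H\ge1$. Then
\[
\CC(\eps,D)\le Ck_*\big(H+\log(1/\eps)\big),
\]
using one message. If $D\le k_*$, then $H$ can be replaced by $\sqrt H$.
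\item[(ii)] If $k_*\ge C$, then $\CC(\eps,D)\ge k_*/(C\log k_*)$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:general}.

\begin{Remark}[The gap in Theorem~\ref{theo:general}]\normalfont
The factor $\sqrt H$ cannot be improved by more than logarithms. In Theorem~\ref{theo:gauss}, take $D=1$ and $p=\lceil1/\eps\rceil$. Then $k_*\le\lceil1/\eps\rceil$ and $H=O(p\log(1/\eps))$, while the cost is of order $\sqrt p/\eps$.
\end{Remark}

\begin{Corollary}[Fixed dimension]\label{coro:sobolev}
Fix $p$ and let $\mathcal X=[0,1]^p$. Suppose that the reproducing kernel Hilbert space of $\kappa$ is the Sobolev space of order $\nu>p/2$, with an equivalent norm, as for Mat\'ern kernels. Then, up to factors $O(\log(1/\eps))$, as $\eps\to0$,
\[
\CC(\eps,D)\asymp\min\big\{(D/\eps^2)^{p/(2\nu+p)},\ \eps^{-p/\nu}\big\}.
\]
For the Gaussian kernel, $\CC(\eps,D)=O(\log^{p+1}(1/\eps))$ for every $D$.
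\end{Corollary}

\begin{proof}
In both cases $\phi$ is H\"older continuous, so $H=O(\log(1/\eps))$. For a linear subspace $E$,
\[
\dist(\phi(\x),E)=\sup\{f(\x):f\perp E,\ \|f\|\le1\}.
\]
Up to a shift of the index by one, $d_k$ is thus the Gelfand width in the supremum norm of the unit ball of the kernel's space. For the Sobolev space this width has the classical order $k^{1/2-\nu/p}$; see, e.g.,~\cite{steinwart}. Substituting it in~\eqref{eq:kstar} gives the first claim. For the Gaussian kernel, truncating the Taylor feature map at degree $O(\log(1/\eps))$ gives $d_k\le\eps$ with $k=O(\log^p(1/\eps))$.
\end{proof}

\subsection{Comparison with Existing Strategies}

Table~\ref{tab:compare} summarizes the bounds in the setting of Theorem~\ref{theo:gauss}. Random features alone have the optimal order only when $p\gtrsim D/\eps^2$. Subsampling alone has the optimal order only when $D\gtrsim p/\eps^2$.

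The last regime also shows that reconstructing $\mu_Q$ to within $\eps$ takes $\Omega(p/\eps^2)$ bits, since a reconstruction serves every $D$. In this setting, no coreset can therefore improve on subsampling by more than a constant factor in bits.

\begin{table}[htb]
\centering
\caption{Communication for the Gaussian kernel in high dimension, when $\eps^2\le D/p\le\eps^{-2}$.}\label{tab:compare}
\begin{tabular}{lccc}
\toprule
Strategy & Accuracy $\eps$ & Accuracy $n^{-1/2}$ & Unit\\
\midrule
Subsample of the target features & $O(p/\eps^2)$ & $O(np)$ & real numbers\\
Averaged random features~\cite{feng} & $O(D/\eps^2)$ & $O(nD)$ & real numbers\\
Algorithm~\ref{alg:anchor} & $O(\sqrt{pD}/\eps)$ & $O(\sqrt{npD})$ & bits\\
Any interactive protocol & $\Omega(\sqrt{pD}/\eps)$ & $\Omega(\sqrt{npD})$ & bits\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Perspectives}

We determined the communication cost of MMD alignment up to constants for the Gaussian kernel in high dimension. For every bounded kernel, we determined it up to logarithms of the accuracy and of a covering number. In fixed dimension, the Gaussian kernel does allow centralized accuracy with a message of length polylogarithmic in $n$. In high dimension it does not, but the square root of the data size is enough to estimate an MMD.

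Our model keeps the kernel and the target's extractor fixed, whereas FedRF-TCA also trains the target's extractor and a linear layer. Extending the results to such joint training requires assumptions on the extractors. The anchors are noisy copies of target features, so we make no privacy claim, and the optimal cost under differential privacy remains open. It would also be of interest to remove the dependence on $H$ in Theorem~\ref{theo:general} for specific kernels in intermediate dimensions.

\begin{thebibliography}{99}\footnotesize
\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, and A. Smola, ``A kernel two-sample test,'' \emph{JMLR}, 2012.
\bibitem{pan} S. J. Pan, I. W. Tsang, J. T. Kwok, and Q. Yang, ``Domain adaptation via transfer component analysis,'' \emph{IEEE Trans. Neural Netw.}, 2011.
\bibitem{long} M. Long, Y. Cao, J. Wang, and M. I. Jordan, ``Learning transferable features with deep adaptation networks,'' \emph{ICML}, 2015.
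\bibitem{feng} Z. Feng, Y. Wang, J. Li, F. Yang, J. Lou, T. Mi, R. C. Qiu, and Z. Liao, ``Robust and communication-efficient federated domain adaptation via random features,'' arXiv:2311.04686.
\bibitem{tolstikhin} I. Tolstikhin, B. Sriperumbudur, and B. Sch\"olkopf, ``Minimax estimation of maximum mean discrepancy with radial kernels,'' \emph{NIPS}, 2016.
\bibitem{peng} X. Peng, Z. Huang, Y. Zhu, and K. Saenko, ``Federated adversarial domain adaptation,'' \emph{ICLR}, 2020.
\bibitem{rahimi} A. Rahimi and B. Recht, ``Random features for large-scale kernel machines,'' \emph{NIPS}, 2007.
\bibitem{fermanian} J.-B. Fermanian, B. Le Bars, and A. Bellet, ``Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings,'' arXiv:2603.02233.
\bibitem{gaussiansketch} J. M. Phillips and W. M. Tai, ``The GaussianSketch for almost relative error kernel distance,'' \emph{APPROX/RANDOM}, 2020.
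\bibitem{concha} A. de la Concha, ``Federated kernel-based two-sample testing under sparse and dense alternatives,'' arXiv:2612.08745.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{phillips} J. M. Phillips and W. M. Tai, ``Near-optimal coresets of kernel density estimates,'' arXiv:1802.01751.
\bibitem{karnin} Z. Karnin and E. Liberty, ``Discrepancy, coresets, and sketches in machine learning,'' \emph{COLT}, 2019.
\bibitem{dwivedi} R. Dwivedi and L. Mackey, ``Kernel thinning,'' \emph{JMLR}, 2024.
\bibitem{gopalan} P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson, ``The communication complexity of distributed estimation,'' arXiv:2511.21015.
\bibitem{chakrabarti} A. Chakrabarti and O. Regev, ``An optimal lower bound on the communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.}, 2012.
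\bibitem{andoni} A. Andoni, T. Malkin, and N. S. Nosatzki, ``Two party distribution testing: Communication and security,'' arXiv:1811.04065.
\bibitem{charikar} M. Charikar, ``Similarity estimation techniques from rounding algorithms,'' \emph{STOC}, 2002.
\bibitem{gray} R. M. Gray and T. G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{alon} N. Alon and B. Klartag, ``Optimal compression of approximate inner products and dimension reduction,'' \emph{FOCS}, 2017.
\bibitem{gao} J. Gao and C. Long, ``RaBitQ: Quantizing high-dimensional vectors with a theoretical error bound for approximate nearest neighbor search,'' \emph{SIGMOD}, 2024.
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' \emph{STOC}, 2019; arXiv:1901.09100.
\bibitem{liu} J. Liu, P. Cuff, and S. Verd\'u, ``Secret key generation with limited interaction,'' \emph{IEEE Trans. Inf. Theory}, 2017.
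\bibitem{steinwart} I. Steinwart, ``A short note on the comparison of interpolation widths, entropy numbers, and Kolmogorov widths,'' \emph{J. Approx. Theory}, 2017.
\end{thebibliography}

\appendices

\section{Useful Lemmas}\label{app:lemmas}

\begin{Lemma}[Encoding integer vectors]\label{lem:code}
A vector in $\mathbb Z^d$ of norm at most $\varrho$ can be encoded with $O(d\log(2+\varrho/\sqrt d))$ bits.
\end{Lemma}

\begin{proof}
Encode each coordinate $n_i$ by a prefix code of length $O(\log(2+|n_i|))$. Then use the concavity of the logarithm and $\sum_i|n_i|\le\varrho\sqrt d$.
\end{proof}

We also use the following consequence of Jensen's inequality. If $\xi_1,\dots,\xi_{2^q}$, with $q\ge1$, satisfy $\EE e^{\pm\lambda\xi_j}\le e^{V\lambda^2}$ for some $\lambda>0$, then
\begin{equation}\label{eq:max}
\EE\max_j|\xi_j|\le(q+1)/\lambda+V\lambda .
\end{equation}
If the hypothesis holds for every $\lambda$, this gives $O(\sqrt{Vq})$.

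\begin{Theorem}[{\cite[Eq.~(10), from Theorems~4 and~5]{hadar}}]\label{theo:sdpi}
Let two parties hold strings $X$ and $Y$ whose coordinates are i.i.d.\ pairs of uniform signs with correlation $\rho$. Let $\Pi$ be the transcript of an interactive protocol that may use private randomness. Let $\PP^\rho_{X\Pi}$ be the joint law of $X$ and $\Pi$. Then
\[
\mathrm{KL}(\PP^\rho_{X\Pi}\,\|\,\PP^0_{X\Pi})\le\rho^2I(\Pi;X,Y).
\]
In particular, $\mathrm{KL}(\PP^\rho_\Pi\,\|\,\PP^0_\Pi)\le\rho^2\Lambda$ if at most $\Lambda$ bits are exchanged. Information is measured in bits.
\end{Theorem}

Both lower bounds reduce from the following problem.

\begin{Definition}[Planted selection]\label{def:planted}
Let $B,q,L$ be positive integers and $\rho>0$. Draw $\theta^*$ uniformly from $[2^q]^B$. Independently for each block $b\in[B]$, draw $X_b$ uniformly from $\{\pm1\}^L$, and draw strings $Y_{b,j}\in\{\pm1\}^L$ for $j\in[2^q]$ as follows.
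\begin{itemize}
\item The string $Y_{b,\theta^*_b}$ is obtained by flipping each coordinate of $X_b$ independently with probability $(1-\rho)/2$.
\item All the other strings are uniform and independent.
\end{itemize}
The target receives $(X_b)_b$ and the source receives $(Y_{b,j})_{b,j}$.
\end{Definition}

\begin{Lemma}[Maximizing a planted score]\label{lem:planted}
Let $\rho^2\le1/12$. Suppose that random variables $S_{b,j}$ satisfy, for constants $g_0\in\RR$ and $g>0$,
\[
S_{b,j}=g_0+g\,1_{\{j=\theta^*_b\}}+\xi_{b,j},\qquad\EE\max_j|\xi_{b,j}|\le g/40\quad\text{for all }b.
\]
Put $S(\theta)=\sum_bS_{b,\theta_b}$. Suppose that a protocol with $\Lambda$ bits lets the source output $\hat\theta$ such that $S(\hat\theta)\ge S(\theta^*)-gB/20$ with probability at least $0.85$. Then $\Lambda\ge Bq/(12\rho^2)$.
\end{Lemma}

\begin{proof}
Let $F$ be the number of blocks with $\hat\theta_b\ne\theta^*_b$. On the event of success, $gF\le gB/20+2\sum_b\max_j|\xi_{b,j}|$. Hence $\EE F\le0.15B+B/20+B/20=B/4$.

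Let $e_b=\PP(\hat\theta_b\ne\theta_b^*)$ and $f(e)=q-h_2(e)-e\log(2^q-1)$, where $h_2$ is the binary entropy. The function $f$ is convex, it decreases on $[0,1/2]$, and $f(1/4)\ge q/6$. The $\theta^*_b$ are independent, so Fano's inequality gives
\[
I(\theta^*;\hat\theta)\ge\sum_bf(e_b)\ge Bq/6 .
\]

Append $\hat\theta$ to the transcript, which then has at most $\Lambda+Bq$ bits. Fix the shared seed, which is independent of $\theta^*$ and of the inputs. Given $\theta^*=\theta$, the strings $(X_b)_b$ and $(Y_{b,\theta_b})_b$ are as in Theorem~\ref{theo:sdpi}, and the other strings are private randomness of the source. At correlation zero, the law of the transcript is the same for every $\theta$.

Mutual information is at most the average divergence from any fixed reference law. Averaging over the seed, we obtain $I(\theta^*;\hat\theta)\le\rho^2(\Lambda+Bq)$. Thus $\Lambda\ge Bq/(6\rho^2)-Bq\ge Bq/(12\rho^2)$.
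\end{proof}

\section{Proof of Theorem~\ref{theo:gauss}}\label{app:gauss}

Only the lower bound remains to be proved. All points used below lie on the unit sphere.

\subsection{The Gaussian Kernel on a Cube}

Put $t=\lfloor(p-1)/2\rfloor$ and $s=2t$. Identify $\z\in\{\pm1\}^s$ with the unit vector $(\z/\sqrt s,0,\dots,0)\in\RR^p$, whose last coordinate is zero. On these points,
\[
\kappa(\z,\z')=c_0\prod_{u=1}^s(1+az_uz'_u),\qquad a=\tanh\frac1{s\sigma^2},\qquad c_0=(1+a)^{-s}\in[e^{-1/\sigma^2},1].
\]
We have $a\le1/(s\sigma^2)$, and $a\ge1/(2s\sigma^2)$ once $s\ge\sigma^{-2}$.

Define the centered feature map
\[
\psi(\z)=\Big(\sqrt{c_0}\,a^{|U|/2}\prod_{u\in U}z_u\Big)_{\emptyset\ne U\subseteq[s]} .
\]
Then $\|\psi(\z)\|\le1$, and $\EE\psi(\z)=0$ for uniform $\z$. The MMD between two distributions on the cube is the distance between their means of $\psi$.

Fix an integer $\ell\ge2$. Write $\psi=\psi_\lo+\psi_\hi$, where $\psi_\lo$ keeps the coordinates with $|U|<\ell$ and $\psi_\hi$ keeps the others. The number $d$ of low coordinates is at most $s^{\ell-1}$. Put $\kappa_\hi(\z,\z')=\langle\psi_\hi(\z),\psi_\hi(\z')\rangle$. Until Section~\ref{app:params}, constants depend only on $\sigma$ and $\ell$.

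\begin{Lemma}[Fluctuations of the high-degree part]\label{lem:mgf}
Let $\z$ be uniform, let $\z'$ be fixed, and put $Z=\kappa_\hi(\z',\z)$. Then $\EE Z=0$ and $\EE Z^2\le a^\ell$. There are constants $c',C'>0$ such that
\[
\EE e^{\lambda Z}\le\exp(C'\lambda^2s^{-\ell})\quad\text{for }|\lambda|\le c's .
\]
\end{Lemma}

\begin{proof}
By symmetry we may take $\z'=(1,\dots,1)$. Orthogonality gives $\EE Z=0$ and $\EE Z^2=c_0^2\sum_{|U|\ge\ell}a^{2|U|}\le a^\ell$.

Put $G=s^{-1/2}\sum_uz_u$ and $y=(1+|G|)/\sqrt s$, so that $y\le2$. The variable $Z/c_0$ is the sum of the coefficients of degree at least $\ell$ of the polynomial $f(\zeta)=\prod_u(1+\zeta az_u)$. For complex $x$ we have $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$. On the circle $|\zeta|=4/y$, this gives
\[
|f(\zeta)|\le\exp\big(|\zeta|a\sqrt s\,|G|+|\zeta|^2a^2s/2\big)\le\exp(4\sigma^{-2}+8\sigma^{-4}).
\]
By Cauchy's estimate, the coefficient of degree $j$ is $O((y/4)^j)$. Summing over $j\ge\ell$ gives $|Z|=O(y^\ell)$.

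As $\ell\ge2$ and $y\le2$, also $|Z|=O((1+G^2)/s)$. Hence $|\lambda Z|\le(1+G^2)/4$ for $|\lambda|\le c's$, if $c'$ is small. Therefore
\[
\EE e^{\lambda Z}\le1+\tfrac12\lambda^2\,\EE\big[Z^2e^{|\lambda Z|}\big]\le1+O(\lambda^2s^{-\ell})\,\EE\big[(1+|G|)^{2\ell}e^{G^2/4}\big].
\]
The last expectation is bounded, because $\EE e^{G^2/3}\le\sqrt3$.
\end{proof}

\subsection{The Reduction}

\begin{Proposition}\label{prop:core}
There are constants $c\in(0,1)$ and $C\ge2$, depending only on $\sigma$ and $\ell$, with the following property. If $m$ and $D$ are powers of two and
\[
Cs^{\ell-2}\le m\le s^{\ell-1},\qquad D\le cmt,\qquad\eps\le\frac cm\sqrt{\frac Dt},
\]
then $\CC(\eps,D)\ge cmt$.
\end{Proposition}

\begin{proof}
The hypotheses imply $m\ge C$, $s\ge C$, $d\le2mt/C$ and $\eps\le m^{-1/2}$. Put
\[
r=\max\{1,m/D\},\qquad q=\max\{1,D/m\},\qquad B=m/r .
\]
Then $Bq=D$, $q/r=D/m$ and $q\le t$. Moreover, $r=1$ or $q=1$.

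Take an instance of Definition~\ref{def:planted} with $L=rt$ and $\rho=A\sqrt{D/(mt)}$. The constant $A$ is chosen in Step~4, before $c$ and $C$. We use an alignment protocol to maximize a planted score.

\medskip\noindent\emph{Step 1: the point sets.}
Partition $[m]$ into blocks $I_1,\dots,I_B$ of size $r$. Cut $X_b$ and $Y_{b,j}$ into pieces $\x_i,\y_{i,j}\in\{\pm1\}^t$, for $i\in I_b$. Using the shared seed, draw independent uniform tags $\mathbf t_i\in\{\pm1\}^t$. Set
\[
\z_i=(\mathbf t_i,\x_i),\qquad\z_{i,j}=(\mathbf t_i,\y_{i,j}).
\]
Given $\theta^*$, each of these points is uniform on the cube, and the tuples $(\z_i,(\z_{i,j})_j)$ are independent over $i$.

Let $Q'$ be the empirical measure of the points $\z_i$. For $\theta\in[2^q]^B$, let $P'_\theta$ be the empirical measure of the points $\z_{i,\theta_b}$, with $b\in[B]$ and $i\in I_b$. Their means of $\psi$ are
\[
\vv=\frac1m\sum_i\psi(\z_i),\qquad\w_\theta=\sum_b\w_{b,\theta_b},\qquad\text{where}\quad\w_{b,j}=\frac1m\sum_{i\in I_b}\psi(\z_{i,j}).
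\]
Both $\EE\|\vv\|^2$ and $\EE\|\w_{\theta^*}\|^2$ are at most $1/m$. So the event
\[
\mathcal G=\{\|\vv\|\le7/\sqrt m\ \text{ and }\ \|\w_{\theta^*}\|\le7/\sqrt m\}
\]
has probability at least $1-2/49>0.95$.

\medskip\noindent\emph{Step 2: disclosing the low-degree part.}
The target rounds each of the $d$ coordinates of $\vv_\lo$ to one of the two nearest multiples of $\eta=1/(m\sqrt t)$, independently and without bias. Call the result $\tilde\vv$. Then $\|\tilde\vv-\vv_\lo\|\le\eta\sqrt d\le1/\sqrt m$, so $\|\tilde\vv\|\le8/\sqrt m$ on $\mathcal G$.

The target sends $\tilde\vv$ if this bound holds, and sends zero otherwise. By Lemma~\ref{lem:code}, this takes
\begin{equation}\label{eq:side}
\Lambda_0=O\big(d\log(2+8\sqrt{mt/d})\big)
\end{equation}
bits. Since $d/(mt)\le2/C$, the ratio $\Lambda_0/(mt)$ can be made arbitrarily small by taking $C$ large.

\medskip\noindent\emph{Step 3: the penalty.}
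Let $\e$ be the last coordinate vector of $\RR^p$. The clients run the alignment protocol on
\[
Q=\tfrac12Q'+\tfrac14(\delta_\e+\delta_{-\e}),\qquad
P_\theta=\tfrac12P'_\theta+\tfrac14\big((1+\beta_\theta)\delta_\e+(1-\beta_\theta)\delta_{-\e}\big),
\]
where the source chooses $\beta_\theta\in[0,1]$. The vector $\phi(\e)-\phi(-\e)$ is orthogonal to $\phi(\z)$ for every point $\z$ of the cube. Its squared norm is $2-2e^{-2/\sigma^2}$. Hence
\[
4\,\MMD(P_\theta,Q)^2=\|\w_\theta-\vv\|^2+\tfrac12\beta_\theta^2(1-e^{-2/\sigma^2}).
\]
The source chooses $\beta_\theta$ so that the last term equals $\max\{0,\,225/m-\|\w_\theta-\tilde\vv\|^2\}$, using the vector it received in Step~2. This is possible because $m\ge C$.

Define $S_{b,j}=\langle\w_{b,j},\vv-\tilde\vv\rangle$, so that $S(\theta)=\langle\w_\theta,\vv-\tilde\vv\rangle$. On $\mathcal G$,
\begin{equation}\label{eq:penalty}
4\,\MMD(P_\theta,Q)^2=\max\Big\{\frac{225}m,\ \|\w_\theta-\tilde\vv\|^2\Big\}-2S(\theta)+\Gamma,
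\end{equation}
where $\Gamma$ does not depend on $\theta$. Also on $\mathcal G$, we have $\|\w_{\theta^*}-\tilde\vv\|\le15/\sqrt m$. So the maximum in~\eqref{eq:penalty} takes its smallest possible value at $\theta^*$. Furthermore,
\[
\MMD(P_{\theta^*},Q)\le\tfrac12\sqrt{(196+225)/m}\le11/\sqrt m .
\]

With probability at least $0.85$, the event $\mathcal G$ holds and the protocol succeeds. In that case,
\begin{equation}\label{eq:score}
S(\theta^*)-S(\hat\theta)\le2\big(\MMD(P_{\hat\theta},Q)^2-\MMD(P_{\theta^*},Q)^2\big)\le2\Big(\frac{22\eps}{\sqrt m}+\eps^2\Big)\le\frac{46\eps}{\sqrt m}.
\end{equation}

\medskip\noindent\emph{Step 4: signal and noise.}
Condition on $\theta^*$. Since $\vv-\tilde\vv=\vv_\hi+(\vv_\lo-\tilde\vv)$,
\[
m^2S_{b,j}=\underbrace{\sum_{i\in I_b}\kappa_\hi(\z_{i,j},\z_i)}_{M_j}
+\underbrace{\sum_{i\in I_b}\sum_{i'\ne i}\kappa_\hi(\z_{i,j},\z_{i'})}_{N_j}
+\underbrace{m^2\langle\w_{b,j},\vv_\lo-\tilde\vv\rangle}_{R_j}.
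\]
We show that the maximal fluctuation over $j$ of each of the three terms has expectation $O(\sqrt{qr/t})$.

\emph{(a) Matched pairs.} The tags cancel in $\kappa_\hi(\z_{i,j},\z_i)$. So $M_j$ is a function of the $rt$ coordinatewise products of $\x_i$ and $\y_{i,j}$, for $i\in I_b$. These products are independent signs, with mean $\rho$ if $j=\theta^*_b$ and mean zero otherwise.

Every set $U$ contributes a nonnegative amount to the difference between the two values of $\EE M_j$. Keep only the sets made of $\ell-1$ tag coordinates and one other coordinate. The difference is then at least
\[
r\,c_0\,t\binom t{\ell-1}a^\ell\rho\ge c_1r\rho
\]
for a constant $c_1>0$, once $s$ is large.

Flipping one sign changes $M_j$ by at most $2c_0a(1+a)^{s-1}\le2a$. The bounded differences inequality gives $\EE e^{\lambda(M_j-\EE M_j)}\le e^{rta^2\lambda^2/2}$ for all $\lambda$. By~\eqref{eq:max},
\[
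\EE\max_j|M_j-\EE M_j|=O(\sqrt{qr/t}).
\]

\emph{(b) Unmatched pairs.} Suppose first that $q=1$. The summand of $N_j$ indexed by $(i,i')$ has mean zero given either one of the two tuples involved. Two summands are therefore orthogonal unless they involve the same unordered pair of indices. By Lemma~\ref{lem:mgf} and $m\le s^{\ell-1}$,
\[
\EE N_j^2\le2rma^\ell=O(r/t).
\]
There are two values of $j$, so $\EE\max_j|N_j|=O(\sqrt{r/t})$.

Suppose next that $r=1$, and write $I_b=\{i\}$. Given $\z_{i,j}$, the variable $N_j$ is a sum of $m-1$ independent copies of the variable $Z$ of Lemma~\ref{lem:mgf}. Thus $\EE e^{\lambda N_j}\le e^{C'\lambda^2/s}$ for $|\lambda|\le c's$. As $q\le s$, we may take $\lambda=c'\sqrt{qs}$ in~\eqref{eq:max}. This gives $\EE\max_j|N_j|=O(\sqrt{q/t})$.

\emph{(c) Rounding.} Given all the points, the rounding errors are independent and centered, and each lies in an interval of length $\eta$. Hoeffding's lemma and~\eqref{eq:max} give
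\[
\EE\max_j|R_j|=O(m^2\eta\sqrt q)\ \EE\max_j\|\w_{b,j}\| .
\]
If $r=1$, then $\|\w_{b,j}\|\le1/m$. If $q=1$, then $\EE\|\w_{b,j}\|^2\le r/m^2$ for both values of $j$. In either case $\EE\max_j\|\w_{b,j}\|\le2\sqrt r/m$, and so $\EE\max_j|R_j|=O(\sqrt{qr/t})$.

\smallskip
Together, (a)--(c) show that $S_{b,j}$ has the form required in Lemma~\ref{lem:planted}, with
\[
g\ge\frac{c_1r\rho}{m^2}=\frac{c_1A}{m^2}\sqrt{\frac{qr}t},\qquad\EE\max_j|\xi_{b,j}|\le\frac{C_1}{m^2}\sqrt{\frac{qr}t}.
\]
The constants $c_1$ and $C_1$ depend only on $\sigma$ and $\ell$. We take $A=40C_1/c_1$.

\medskip\noindent\emph{Step 5: conclusion.}
If $c\le1/(12A^2)$, then $\rho^2\le1/12$. If also $c\le c_1A/920$, then
\[
\frac{gB}{20}\ge\frac{c_1\rho}{20m}=\frac{c_1A}{20m^{3/2}}\sqrt{\frac Dt}\ge\frac{46\eps}{\sqrt m}.
\]
By~\eqref{eq:score}, Lemma~\ref{lem:planted} applies to the protocol made of Steps~2 and~3. It gives
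\[
\CC(\eps,D)+\Lambda_0\ge\frac D{12\rho^2}=\frac{mt}{12A^2}.
\]
Choose $C$ so large that~\eqref{eq:side} is at most $mt/(24A^2)$, and take $c\le1/(24A^2)$.
\end{proof}

\subsection{Choice of Parameters}\label{app:params}

Take $c$ and $C$ for which Proposition~\ref{prop:core} holds for every $2\le\ell\le2+4/\gamma$. Let $M$ be a large constant depending on them, and then let $\eps_0$ be small.

The quantity $\CC(\eps,D)$ is nondecreasing in both $p$ and $D$. First replace $p$ by $\min\{p,\lfloor D/(M\eps^2)\rfloor\}$. Then replace $D$ by the largest power of two not exceeding $\min\{D,p/(M\eps^2)\}$. The new values satisfy
\[
p\ge\eps^{-\gamma},\qquad\frac{M\eps^2}2\le\frac Dp\le\frac1{M\eps^2}.
\]
The new value of $\sqrt{pD}/\eps$ is at least a constant times the original minimum in~\eqref{eq:law}. It therefore suffices to prove $\CC(\eps,D)=\Omega(\sqrt{pD}/\eps)$ for the new values.

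For small $\eps$ we have $p/4\le t\le p/2$ and $s\ge\max\{2C,\eps^{-\gamma/2}\}$. Put $m_0=c\sqrt{D/t}/\eps$. For large $M$, we have $2C\le m_0\le\eps^{-2}$. Let $\ell\ge2$ be the largest integer with $2Cs^{\ell-2}\le m_0$. Then $\ell\le2+4/\gamma$ and $m_0<2Cs^{\ell-1}$.

Let $m$ be the largest power of two not exceeding $\min\{m_0,s^{\ell-1}\}$. Then
\[
Cs^{\ell-2}\le m\le s^{\ell-1},\qquad m_0/(4C)\le m\le m_0 .
\]
The bound $m\le m_0$ is the condition on $\eps$ in Proposition~\ref{prop:core}. For large $M$, we also have
\[
cmt\ge\frac{c^2\sqrt{Dt}}{4C\eps}\ge\frac{c^2\sqrt M}{8C}\,D\ge D .
\]
The proposition now gives $\CC(\eps,D)\ge cmt=\Omega(\sqrt{pD}/\eps)$. The claim on estimation follows from Remark~\ref{rem:estimate}. This proves Theorem~\ref{theo:gauss}.\hfill$\square$

\section{Proof of Theorem~\ref{theo:general}}\label{app:general}

\subsection{Upper Bound}

Write $k=k_*$. We estimate every $\MMD(P_\theta,Q)$ to within $\eps/2$. Choose an affine subspace $E$ of dimension at most $k$ that is within distance $2\Delta_k$ of every $\phi(\x)$. Let $\pi$ be the orthogonal projection onto $E$, and put $\phi^\perp=\phi-\pi\phi$. Then
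\[
\mu_Q=\pi\mu_Q+\EE_Q\phi^\perp(\x).
\]

The point $\pi\mu_Q$ lies in a known unit ball of $E$. By Lemma~\ref{lem:code}, the target can send it to accuracy $\eps/8$ with $O(k\log(1/\eps))$ bits. The target also draws $m$ points from $Q$. For each of them, it sends the index of a center of the cover within distance $\eps/8$, for a total of $mH$ bits.

Let $\vv'$ be the transmitted projection plus the average of $\phi^\perp$ over these centers. The average of $\phi^\perp$ over the sampled points has mean squared error at most $4\Delta_k^2/m$. So, with probability at least $35/36$,
\[
\|\mu_Q-\vv'\|\le\delta:=\eps/4+12\Delta_k/\sqrt m .
\]
We now apply Lemma~\ref{lem:sign} with $\rr=\mu_Q-\vv'$, $\w_\theta=\mu_{P_\theta}-\vv'$ and $\eta=\eps/2$.

With $m=48^2k$, we get $\delta\le(\eps/2)\max\{1,\sqrt{k/D}\}$. The lemma then needs no bits if $D\ge k$, and $O(k)$ bits otherwise. This proves the first bound in (i).

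If $D\le k$, then $\Delta_k=\eps k/\sqrt D$, and we take $m=\lfloor k/\sqrt H\rfloor$ instead. When $m\ge1$, the samples and the signs cost $mH+O(D+k^2/m)=O(k\sqrt H)$ bits. When $m=0$, no samples are sent, and $\delta=\eps/8+2\Delta_k$ bounds the residual. The signs then cost $O(D+k^2)=O(k\sqrt H)$ bits, because $k<\sqrt H$.

\subsection{Lower Bound}

We first show that there is a universal constant $C_0$ such that
\begin{equation}\label{eq:claim}
k\ge C_0\ \text{ and }\ d_k\ge C_0\sqrt{\log k}\,\Delta_k\quad\Longrightarrow\quad\CC(\eps,D)\ge k/C_0 .
\end{equation}
Put $L_0=12\cdot80^2$, $B=\min\{D,\lfloor k/L_0\rfloor\}$, $L=\lfloor k/B\rfloor$ and $k'=BL$. Then $L\ge L_0$, $k/2\le k'\le k$ and $B\ge\min\{k,D\}/(2L_0)$.

\medskip\noindent\emph{Step 1: a large simplex.}
Choose $\x_0,\dots,\x_{k'}\in\mathcal X$ whose features span a simplex of at least half the supremal volume. This supremum is finite, and it is positive because $d_k>0$.

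The affine hull of each facet has dimension less than $k$, so the supremum of the distances of features from it is at least $d_k$. Replacing the opposite vertex by another feature can at most double the volume. Every height of the simplex is therefore at least $d_k/2$.

Let $\G$ be the Gram matrix of the vectors $\phi(\x_i)-\phi(\x_0)$, for $i\in[k']$. The entry $(\G^{-1})_{ii}$ is the inverse square of the $i$th height. Hence every row of $\G^{-1/2}$ has norm at most $2/d_k$.

\medskip\noindent\emph{Step 2: embedding most of a cube.}
For $\y\in\{\pm1\}^{k'}$, put
\[
\mathbf a(\y)=\lambda\G^{-1/2}\y,\qquad\lambda=\frac{d_k}{k\sqrt{32\ln(100k)}} .
\]
Call $\y$ \emph{admissible} if every coordinate of $\mathbf a(\y)$ has absolute value at most $1/(2k')$. By Hoeffding's inequality, a uniform $\y$ fails to be admissible with probability at most
\[
2k'\exp\Big(-\frac{d_k^2}{32\lambda^2k'^2}\Big)\le0.02 .
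\]
For admissible $\y$, let $P[\y]$ give mass $1/(2k')+a_i(\y)$ to $\x_i$ for $i\in[k']$, and the remaining mass to $\x_0$. This is a probability distribution. For admissible $\y$ and $\y'$,
\[
\MMD(P[\y],P[\y'])=\lambda\|\y-\y'\| .
\]

\medskip\noindent\emph{Step 3: the reduction.}
Take Definition~\ref{def:planted} with $q=1$ and $\rho=80/\sqrt L$, so that $\rho^2\le1/12$. Let $X$ be the concatenation of the $X_b$, and let $Y_\theta$ be the concatenation of the $Y_{b,\theta_b}$.

The target uses $P[X]$. The source uses the distributions $P[Y_\theta]$ for which $Y_\theta$ is admissible, with repetitions to fill a list of length $2^D$. It reads the output as the corresponding $\theta$. A client with no admissible string uses an arbitrary input.

With probability at least $0.86$, both $X$ and $Y_{\theta^*}$ are admissible and the protocol succeeds. In that case $\|X-Y_{\hat\theta}\|\le\|X-Y_{\theta^*}\|+\eps/\lambda$. Put $S_{b,j}=\langle X_b,Y_{b,j}\rangle$. Both distances are at most $2\sqrt{k'}$, so
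\[
S(\theta^*)-S(\hat\theta)=\tfrac12\big(\|X-Y_{\hat\theta}\|^2-\|X-Y_{\theta^*}\|^2\big)\le2\sqrt{k'}\,\eps/\lambda .
\]

These scores have $g=\rho L=80\sqrt L$ and $\EE\max_j|\xi_{b,j}|\le2\sqrt L=g/40$. The last display is at most $gB/20$ whenever $\eps\le2\lambda\sqrt B$. This follows from the hypothesis of~\eqref{eq:claim} if $C_0$ is large. Lemma~\ref{lem:planted} then gives
\[
\CC(\eps,D)\ge\frac B{12\rho^2}=\frac{k'}{L_0}\ge\frac k{2L_0},
\]
which proves~\eqref{eq:claim}.

\medskip\noindent\emph{Step 4: conclusion.}
Let $k=\lfloor(k_*-1)/(C_0^2\log k_*)\rfloor$. Then $k\ge C_0$ when $k_*$ is sufficiently large. The sequence $d_j$ is nonincreasing and the sequence $\Delta_j/\sqrt j$ is nondecreasing. By the minimality of $k_*$,
\[
d_k\ge d_{k_*-1}>\Delta_{k_*-1}\ge\sqrt{\frac{k_*-1}k}\,\Delta_k\ge C_0\sqrt{\log k}\,\Delta_k .
\]
Now~\eqref{eq:claim} gives (ii). This proves Theorem~\ref{theo:general}.\hfill$\square$

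\end{document}
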